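# SELF-CONCORDANT BARRIERS FOR MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled gradients of a self-concordant barrier for a convex set are self-concordant selections of the enlargements of its normal cone operator. This paper asks which maximal monotone operators have such a family of selections, which we call a barrier for the operator. We show that every maximal monotone operator on an $n$-dimensional space whose domain has nonempty interior has a barrier with parameter $n$. This value cannot be lowered in general, even for maps with Lipschitz continuous derivative. The result is the operator counterpart of the sharp universal barrier theorem for convex sets. A second, explicit construction turns a $\vartheta$-self-concordant barrier for a convex representation of such an operator into an operator barrier with parameter $\vartheta$. If the operator has a zero, and a barrier with parameter $\eta\ge1$ and its derivative can be evaluated, then a proximal path-following method finds an approximate zero, in the sense of the enlargement, by solving $\mathcal O(\sqrt\eta\log(1/\varepsilon))$ linear systems. No smoothness or compatibility assumption is made on the operator.

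**Key words.** self-concordant barriers, maximal monotone operator, enlargement, interior-point methods, Fitzpatrick function, mean curvature flow, complexity

**AMS subject classifications.** 47H05, 90C51, 90C33, 90C60, 53E10

## 1. Introduction.

In what follows, $\mathbf E$ is a real inner product space of finite dimension $n$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We are concerned with the monotone inclusion problem

$$0\in T(x),\tag{1.1}$$

where $T$ is a maximal monotone point-to-set operator on $\mathbf E$. It includes the variational inequality (VI) given by a continuous monotone map $F$ on a closed convex set $X$, for which $T=F+N_X$ and $N_X$ is the normal cone operator of $X$.

For convex sets, the existence of self-concordant (SC) barriers is well understood. Nesterov and Nemirovskii [18] proved that every closed convex set with nonempty interior has one with parameter $\mathcal O(n)$. Hildebrand [9] and Fox [7] obtained the parameter $n$ for cones, and Bubeck and Eldan [2] obtained $(1+o(1))n$ for convex bodies. Lee and Yue [14] and Chewi [5] then reached the sharp value $n$.

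For operators, the known theories assume the structure that they need. Chapter 7 of [18] introduces SC monotone operators and treats VIs in which $F$ is compatible with a barrier for $X$. Nemirovski [17] treats convex-concave functions that admit an SC regularization, and Juditsky and Nemirovski [11] treat VIs that have a conic representation. Tran-Dinh, Sun, and Lu [23] allow a general maximal monotone term but do not smooth it, so that each of their steps is itself an inclusion problem.

Monteiro, Sicre, and Svaiter [16] noted that Lipschitz continuity of $F'$ does not imply compatibility. Given an $\eta$-SC barrier $h$ for $X$, they combined hybrid proximal extragradient steps with Newton steps for

$$\mu F(x)+\nabla h(x)+\nu(x-z)=0,\tag{1.2}$$

and obtained an ergodic complexity bound whose leading term has order $\eta^{1/6}\varepsilon^{-2/3}$. When calls to a second-order oracle for $F$ are counted, the exponent has since been lowered to the optimal $2/5$ [10, 24, 25]. All of these bounds depend on the Lipschitz constant of $F'$ and are polynomial in $1/\varepsilon$.

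The present paper starts from an observation about the analysis in [16]. Put $t=1/\mu$. The barrier enters that analysis through three properties of the maps $t\nabla h$: they are self-concordant, they vary slowly with $t$, and they are selections of the enlargement $N_X^{\eta t}$. These properties make sense for any maximal monotone operator $T$ in place of $N_X$, and for maps that are not gradients. We call a family that has them an *$\eta$-barrier for $T$* (Definition 3.1). Which operators have a barrier, and how small can $\eta$ be?

We show that every maximal monotone operator whose domain has nonempty interior has an $n$-barrier (Theorem 4.4). Some operators have no barrier with a smaller parameter, among them single-valued maps with Lipschitz continuous derivative (Proposition 3.6). We also give a formula that converts a $\vartheta$-SC barrier for a convex representation of $T$ into a $\vartheta$-barrier for $T$ (Theorem 4.2). Barriers can be added and composed with affine maps, and their parameters add. Finally, when $T$ has a zero, any $\eta$-barrier with $\eta\ge1$ yields a method for (1.1) that solves $\mathcal O(\sqrt\eta\log(1/\varepsilon))$ Newton systems (Theorem 5.2). Thus the obstruction noted in [16] disappears once the barrier is allowed to depend on $F$ as well as on $X$.

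Like the universal barrier theorem, Theorem 4.4 is an existence result, and we do not claim that its barrier is cheap to evaluate. Our iteration bounds count barrier evaluations and linear systems, so they are not comparable with the oracle bounds of [10, 24, 25]. On a bounded domain, a similar count of Newton steps can be had by minimizing the dual gap function with the universal barrier of its epigraph (cf. [18, Chap. 7]). The new point is that the operator itself can be replaced by self-concordant monotone maps, with the same sharp parameter as for sets.

The two constructions draw on earlier ideas. The explicit one is related to the use of Fitzpatrick's function [6] to prove Minty's theorem [21] and to extend monotone operators [1]. The sharp one moves the graph of $T$ by mean curvature in an indefinite metric. Long-time existence of this flow for smooth spacelike data is due to Li and Salavessa [15] and Lambert and Lotay [13]. The latter work also contains curvature estimates and the comparison with expanding quadrics that we use for the enlargement. What we need in addition is a curvature bound in one normal direction at a time, with an exact constant that is free of the dimension (Lemma A.1). Hildebrand [8] interpreted self-concordance as a curvature bound in the case of convex sets. The alternative between smooth limits and null lines appears, for maximal submanifolds, in [20].

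The rest of the paper has the following structure. Section 2 collects facts about enlargements and about barriers for sets. Section 3 defines barriers for operators and derives their calculus, their local estimates, and the lower bound. Section 4 contains the two constructions. Section 5 states the path-following method and bounds its iteration-complexity. The appendix proves two technical results on the flow.

### 1.1. Notation.

Operators are identified with their graphs, and $D_T$ is the interior of the domain $\operatorname{dom}T$. On $\mathbf E\times\mathbf E$ we use the quadratic form $q(x,v):=\langle x,v\rangle$. For a map $B$ of $(t,x)$ we write $B_t(x)=B(t,x)$, and primes denote derivatives in $x$. The adjoint of a linear map $A$ is $A^*$. We put $\log^+s:=\log\max\{s,1\}$. The constants implied by $\mathcal O(\cdot)$ in section 5 are absolute.

## 2. Technical background.

This section has two subsections. The first deals with maximal monotone operators and their enlargements, and the second with barriers for convex sets.

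### 2.1. Maximal monotone operators and enlargements.

We use the following facts from [19, Chap. 12]. A monotone operator $T$ is maximal if and only if $I+T$ is onto. In that case its graph is closed and equals $\{(a+R(a),a-R(a)):a\in\mathbf E\}$ for a nonexpansive map $R$. Moreover, $\operatorname{cl}\operatorname{dom}T$ is convex and its interior is $D_T$. We also use an elementary fact: if a map $B$ is defined and continuous near $x$, and $(x,w)$ is monotonically related to its graph, then $w=B(x)$.

For $\varepsilon\ge0$, the enlargement of [3] is

$$T^\varepsilon:=\{p\in\mathbf E\times\mathbf E:\ q(p-\bar p)\ge-\varepsilon\ \ \forall\bar p\in T\}.\tag{2.1}$$

Note that $S\subset T^\varepsilon$ if and only if $T\subset S^\varepsilon$. The next result is known (see [3, 4]), and we include its short proof.

**Proposition 2.1.** *Let $T$ be maximal monotone. Then:*

(a) *$\operatorname{dom}T^\varepsilon\subset\operatorname{cl}\operatorname{dom}T$, and hence $D_S=D_T$ for every maximal monotone $S\subset T^\varepsilon$;*

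(b) *$q(p-p')\ge-(\sqrt\varepsilon+\sqrt{\varepsilon'})^2$ for all $p\in T^\varepsilon$ and $p'\in T^{\varepsilon'}$.*

*Proof.* (a) Let $v\in T^\varepsilon(x)$ and $\lambda>0$, and put $y=(I+\lambda T)^{-1}(x+\lambda v)$. Then $v+(x-y)/\lambda\in T(y)$, so (2.1) gives $\|x-y\|^2\le\lambda\varepsilon$. Let $\lambda\downarrow0$. The second claim follows by symmetry.

(b) For $\theta\in(0,1)$, maximality gives $\bar p\in T$ with

$$0\ge q(\theta p+(1-\theta)p'-\bar p)=\theta q(p-\bar p)+(1-\theta)q(p'-\bar p)-\theta(1-\theta)q(p-p').$$

Hence $q(p-p')\ge-\varepsilon/(1-\theta)-\varepsilon'/\theta$. Take the supremum over $\theta$. ∎

### 2.2. Self-concordant barriers for convex sets.

Let $X$ be closed and convex with nonempty interior. An $\eta$-SC barrier for $X$ is a closed convex function $h$ with domain $\operatorname{int}X$, of class $C^3$ there, such that

$$|h'''(x)[u,u,w]|\le2\|u\|_x^2\|w\|_x,\qquad|\langle\nabla h(x),w\rangle|\le\sqrt\eta\,\|w\|_x,\tag{2.2}$$

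where $\|u\|_x^2=\langle\nabla^2h(x)u,u\rangle$. The first inequality is equivalent to its usual special case $w=u$ [18, Appendix 1]. By [18, Prop. 2.3.2],

$$\langle\nabla h(x),y-x\rangle\le\eta\qquad\forall x\in\operatorname{int}X,\ y\in X.\tag{2.3}$$

Every such set in a space of dimension $m$ has an $m$-SC barrier. This is the theorem of [14] when $X$ contains no line, and the general case follows by factoring out the lineality space.

## 3. Barriers for operators and preliminary technical results.

This section has three subsections. The first gives the definition and a calculus rule, the second derives local estimates, and the third proves a lower bound on the parameter.

### 3.1. Definition and calculus.

For a differentiable monotone map $B_t$, define the seminorm

$$\|u\|_{t,x}:=\big(\langle B_t'(x)u,u\rangle/t\big)^{1/2}.\tag{3.1}$$

**Definition 3.1.** Let $\mathcal I\subset(0,\infty)$ be an interval, let $D\subset\mathbf E$ be nonempty, open, and convex, and let $\eta\ge0$. A $C^2$ map $B:\mathcal I\times D\to\mathbf E$ is an *$\eta$-SC family* if the following hold for all $t\in\mathcal I$, $x\in D$, and $u,w\in\mathbf E$:

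(B.1) $B_t$, as an operator with domain $D$, is maximal monotone;

(B.2) $|\langle B_t''(x)[u,u],w\rangle|\le2t\|u\|_{t,x}^2\|w\|_{t,x}$;

(B.3) $|\langle\partial_tB_t(x),w\rangle|\le\sqrt\eta\,\|w\|_{t,x}$.

Let $T$ be maximal monotone with $D_T\ne\emptyset$. An *$\eta$-barrier for $T$* is an $\eta$-SC family on $(0,\infty)\times D_T$ that also satisfies

(B.4) $B_t(x)\in T^{\eta t}(x)$.

Three comments on this definition are in order. First, if $h$ is an $\eta$-SC barrier for $X$, then $B_t=t\nabla h$ is an $\eta$-barrier for $N_X$. Indeed, (B.2) and (B.3) reduce to (2.2), and (B.4) follows from (2.3). Second, (B.2) is the self-concordance inequality of [18, Chap. 7] for the operator $B_t/t$. Since $B_t''(x)$ is symmetric in its two arguments, (B.2) implies

$$|\langle B_t''(x)[u,u'],w\rangle|\le2t\|u\|_{t,x}\|u'\|_{t,x}\|w\|_{t,x}.\tag{3.2}$$

Third, the definition involves no Lipschitz constant and uses the inner product only as a duality pairing.

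**Proposition 3.2.** *Let $A:\mathbf E\to\mathbf E$ be affine and monotone. For $j=1,\dots,m$, let $B^j$ be an $\eta_j$-barrier for an operator $T_j$ on a space $\mathbf E_j$, and let $P_j:\mathbf E\to\mathbf E_j$ be linear and $c_j\in\mathbf E_j$. Assume that $D:=\{x:P_jx+c_j\in D_{T_j}\ \forall j\}$ is nonempty. Then*

$$B_t(x):=A(x)+\sum_jP_j^*B_t^j(P_jx+c_j)$$

*is a $(\sum_j\eta_j)$-barrier for $T(x):=A(x)+\sum_jP_j^*T_j(P_jx+c_j)$.*

*Proof.* Both $T$ and $B_t$ are maximal monotone by the composition and sum rules [19, Thm. 12.43, Cor. 12.44]. Since $D\subset\operatorname{dom}T\subset\operatorname{cl}D$, we have $D_T=D$. Writing $\|\cdot\|_j$ for the seminorm of $B^j$ at $(t,P_jx+c_j)$, we have $\|u\|_{t,x}^2\ge\sum_j\|P_ju\|_j^2$. Conditions (B.2) and (B.4) now follow by addition, and (B.3) follows from the Cauchy–Schwarz inequality. ∎

### 3.2. Local estimates.

The first lemma carries the usual estimates for SC functions over to our setting (cf. [18, Chap. 7]).

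**Lemma 3.3.** *Let $B$ be an $\eta$-SC family, let $x\in D$, and put $r=\|u\|_{t,x}$.*

(a) *If $x+u\in D$, then $\langle B_t(x+u)-B_t(x),u\rangle\ge tr^2/(1+r)$.*

(b) *If $r<1$, then $x+u\in D$ and $\langle B_t(x+u)-B_t(x),u\rangle\le tr^2/(1-r)$. Moreover, for every $w$ we have $\|w\|_{t,x+u}\le\|w\|_{t,x}/(1-r)$ and*

$$|\langle B_t(x+u)-B_t(x)-B_t'(x)u,w\rangle|\le t\Big(\frac r{1-r}\Big)^2\|w\|_{t,x+u}.\tag{3.3}$$

*Proof.* Let $\bar\theta=\sup\{\theta:x+\theta u\in D\}$. For $0\le\theta<\bar\theta$, put $\rho(\theta)=\|u\|_{t,x+\theta u}$ and $\omega(\theta)=\|w\|_{t,x+\theta u}$. By (3.2), $|(\rho^2)'|\le2\rho^3$ and $|(\omega^2)'|\le2\rho\omega^2$. The first inequality gives $\rho(\theta)\ge r/(1+\theta r)$, and also $\rho(\theta)\le r/(1-\theta r)$ when $\theta r<1$. The bounds on $\langle B_t(x+u)-B_t(x),u\rangle=t\int_0^1\rho^2\,d\theta$ follow whenever $x+u\in D$.

Let $r<1$. For $\theta\le\theta'\le1$ with $\theta'<\bar\theta$, the second inequality shows that $\omega(\theta)$ and $\omega(\theta')$ differ by a factor of at most $(1-\theta r)/(1-\theta'r)$. Suppose that $\bar\theta\le1$. Then $B_t''(x+\theta u)[u,u]$ is bounded by (B.2), so $B_t(x+\theta u)$ has a limit as $\theta\uparrow\bar\theta$. Since the graph of $B_t$ is closed, $x+\bar\theta u\in D$, which is impossible. Hence $x+u\in D$. By Taylor's formula, the left side of (3.3) is at most

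$$2t\int_0^1(1-\theta)\frac{r^2}{(1-\theta r)^2}\,\frac{1-\theta r}{1-r}\,\omega(1)\,d\theta\le\frac{tr^2}{(1-r)^2}\,\omega(1).\qquad∎$$

The definition does not mention how the seminorm depends on $t$. The next lemma shows that this dependence is controlled automatically.

**Lemma 3.4.** *Let $B$ be an $\eta$-SC family with $\eta\ge1$, and put $\tau:=1/(100\sqrt\eta)$. If $s,t\in\mathcal I$ and $|s-t|\le\tau\min\{s,t\}$, then $\|u\|_{s,x}\le\frac32\|u\|_{t,x}$ for all $x\in D$ and $u\in\mathbf E$.*

*Proof.* Put $r(\sigma)=\|u\|_{\sigma,x}$. By homogeneity, it suffices to show that $r(t)\le1/8$ implies $r(s)<3/16$. If this fails, then after moving $s$ toward $t$ we may assume that $r(s)=3/16$ and $r\le3/16$ between $t$ and $s$. Let $\gamma(\sigma)=\langle B_\sigma(x+u)-B_\sigma(x),u\rangle$. By (B.3) and Lemma 3.3(b), $|\gamma'|\le\sqrt\eta\,(3/16+3/13)\le\sqrt\eta/2$ between $t$ and $s$. Lemma 3.3 then gives

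$$\frac{9s}{304}\le\gamma(s)\le\gamma(t)+\frac s{200}\le\frac t{56}+\frac s{200}\le\Big(\frac{1.01}{56}+\frac1{200}\Big)s,$$

which is false. ∎

The last lemma plays the role of Proposition 2.7 of [16].

**Lemma 3.5.** *Let $B$ be an $\eta$-barrier for $T$ and let $x\in D_T$. If $|\langle v-B_t(x),w\rangle|\le t\|w\|_{t,x}$ for all $w$, then $v\in T^{(\sqrt\eta+1)^2t}(x)$.*

*Proof.* For $y\in D_T$ and $r=\|y-x\|_{t,x}$, Lemma 3.3(a) gives

$$\langle B_t(y)-v,y-x\rangle\ge t\Big(\frac{r^2}{1+r}-r\Big)\ge-t.$$

Thus $(x,v)$ lies in the $t$-enlargement of $B_t$. By (B.4), $T$ lies in the $\eta t$-enlargement of $B_t$. Apply Proposition 2.1(b) to $B_t$. ∎

### 3.3. A lower bound on the parameter.

The following result covers $T=N_{\mathbb R^n_+}$. It also covers the map with components $-\min\{x_i,0\}^2$, which is monotone on $\mathbb R^n$ and has Lipschitz continuous derivative.

**Proposition 3.6.** *Let $T(x)=T_1(x_1)\times\dots\times T_n(x_n)$ on $\mathbb R^n$, where each $T_i$ is maximal monotone on $\mathbb R$ and $T_i^{-1}(0)=[0,\infty)$. If $T$ has an $\eta$-barrier, then $\eta\ge n$.*

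*Proof.* Let $B$ be an $\eta$-barrier, and let $e_1,\dots,e_n$ be the standard basis. Take $x$ with positive components. Testing (B.4) against the points $(y,0)$ with $y\ge0$ gives

$$B_t(x)\le0,\qquad-\langle B_t(x),x\rangle\le\eta t.\tag{3.4}$$

In particular, $B_t(x)\to0$ as $t\downarrow0$.

We claim that $\liminf_{t\downarrow0}\|e_i\|_{t,x}\ge1/x_i$. Otherwise there are $\theta>x_i$, $\kappa<1$, and $t_k\downarrow0$ with $\theta\|e_i\|_{t_k,x}\le\kappa$. By Lemma 3.3(b), the point $x'=x-\theta e_i$ lies in $D_T$ and $\langle B_{t_k}(x'),e_i\rangle\to0$. Let $y$ be obtained from $x'$ by halving its $i$th component, which is negative, and take $w\in T(y)$. Then $w_i<0$. Testing (B.4) at $x'$ against $(y,w)$ and passing to the limit gives $-w_ix_i'/2\ge0$, a contradiction.

Since $B_t(x+se_i)\le0$ for all $s\ge0$, we have $-\langle B_t(x),e_i\rangle/t\ge\int_0^\infty\|e_i\|_{t,x+se_i}^2\,ds$. By the claim and Fatou's lemma, the lower limit of the right side as $t\downarrow0$ is at least $1/x_i$. Multiplying by $x_i$, summing over $i$, and using (3.4), we obtain $\eta\ge n$. ∎

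## 4. Construction of barriers.

This section has two subsections. The first gives an explicit barrier whose parameter is inherited from a convex set, and the second attains the parameter $n$. In both, $T$ is maximal monotone and $D_T\neq\emptyset$.

### 4.1. A barrier from a convex representation.

**Definition 4.1.** Let $Q$ be a closed convex set with nonempty interior in a finite-dimensional inner product space $\mathbf U$. Let $y,s:\mathbf U\to\mathbf E$ and $c:\mathbf U\to\mathbb R$ be affine, with linear parts $Y$, $S$, and $\langle\nabla c,\cdot\rangle$. These data form a *convex representation* of $T$ if

(R.1) $c(\zeta)\ge\langle y(\zeta),s(\zeta)\rangle$ for every $\zeta\in Q$;

(R.2) every point of $T$ equals $(y(\zeta),s(\zeta))$ for some $\zeta\in Q$ at which equality holds in (R.1);

(R.3) the only recession direction $d$ of $Q$ with $Yd=Sd=0$ and $\langle\nabla c,d\rangle\le0$ is $d=0$.

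Every $T$ has a representation with $\dim\mathbf U\le2n+1$. Indeed, the Fitzpatrick function $\varphi(p)=q(p)-\inf_{\bar p\in T}q(p-\bar p)$ is closed and convex, majorizes $q$, and equals $q$ on $T$ [6]. We may take for $Q$ its epigraph, regarded as a subset of its affine hull, and for $y,s,c$ the three coordinate maps.

**Theorem 4.2.** *Let $(Q,y,s,c)$ be a convex representation of $T$, and let $h$ be a $\vartheta$-SC barrier for $Q$. For all $t>0$ and $a\in\mathbf E$, the function*

$$\Gamma_{t,a}(\zeta):=2t\,h(\zeta)+c(\zeta)+\tfrac12\|y(\zeta)-a\|^2+\tfrac12\|s(\zeta)-a\|^2$$

*has a minimizer $\zeta_{t,a}$, and the formula*

$$(I+B_t)^{-1}(a)=\tfrac12\big(a+y(\zeta_{t,a})-s(\zeta_{t,a})\big)\tag{4.1}$$

*defines a $\vartheta$-barrier $B$ for $T$.*

*Proof.* Let $\zeta\in\operatorname{int}Q$, and let $d\ne0$ be a recession direction of $Q$. By (2.3), $\langle\nabla h(\zeta+\theta d),d\rangle\ge-\vartheta/\theta$, so $h$ decreases at most logarithmically along this ray. In view of (R.3), $\Gamma_{t,a}$ tends to $+\infty$ along every ray from $\zeta$. Being closed and convex, it has a minimizer.

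Abbreviate $y=y(\zeta)$ and $s=s(\zeta)$, and define an affine map on $\mathbf E\times\mathbf U$ by

$$A(x,\zeta):=\Big(x-y+s,\ \ \tfrac12\big[\nabla c-Y^*(s-2y+2x)-S^*(2x-y)\big]\Big).$$

The quadratic form of its linear part is $\|x-Y\zeta\|^2$, so $A$ is monotone. By Proposition 3.2,

$$\mathcal B_t(x,\zeta):=A(x,\zeta)+(0,t\nabla h(\zeta))$$

is a $\vartheta$-barrier for $\mathcal T(x,\zeta):=A(x,\zeta)+\{0\}\times N_Q(\zeta)$. Let $B_t$ be the set of pairs $(x,v)$ such that

$$\mathcal B_t(x,\zeta)=(v,0)\quad\text{for some }\zeta.\tag{4.2}$$

It is monotone because $\mathcal B_t$ is. If $a=x+v$, the first component of (4.2) reads $x=(a+y-s)/2$, and the second then reads $\nabla\Gamma_{t,a}(\zeta)=0$. Hence $I+B_t$ is onto, $B_t$ is maximal monotone, and (4.1) holds.

Next, let $(\bar x,\bar v)\in T$ and take $\bar\zeta$ as in (R.2). Then $\bar\zeta$ minimizes $c-\langle y,s\rangle$ over $Q$. The two components of $A(\bar x,\bar\zeta)$ are $\bar v$ and one half of the gradient of this function at $\bar\zeta$. Therefore $(\bar v,0)\in\mathcal T(\bar x,\bar\zeta)$. Together with (4.2) and (B.4) for $\mathcal B$, this gives $B_t\subset T^{\vartheta t}$.

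The derivative in $\zeta$ of the second component of $\mathcal B_t$ is

$$M=t\nabla^2h(\zeta)+Y^*Y+\tfrac12(S^*Y-Y^*S).$$

We claim that $M$ is invertible. If $Md=0$, then $Yd=0$ and $\nabla^2h(\zeta)d=0$, so $\pm d$ are recession directions of $Q$ by Lemma 3.3(b). Applying (R.1) on the line $\bar\zeta+\mathbb Rd$ gives $\langle\bar x,Sd\rangle=\langle\nabla c,d\rangle$ for every $\bar x\in\operatorname{dom}T$. Since $D_T\ne\emptyset$, it follows that $Sd=0$ and $\langle\nabla c,d\rangle=0$. Hence $d=0$ by (R.3).

By the implicit function theorem, each solution of (4.2) extends to a local $C^2$ branch $\zeta(t,x)$. Thus $\operatorname{dom}B_t$ is open, and $B_t$ is single-valued by the elementary fact in subsection 2.1. It follows that $B$ is $C^2$, and $\operatorname{dom}B_t=D_T$ by Proposition 2.1(a).

It remains to prove (B.2) and (B.3). Let $\mathcal B'$ be the derivative of $\mathcal B_t$ at $(x,\zeta(t,x))$. For $u\in\mathbf E$, put $\hat u=(u,\zeta'(t,x)u)$, so that $\mathcal B'\hat u=(B_t'(x)u,0)$. For $w\in\mathbf E$, the invertibility of $M$ gives a vector $\check w=(w,\omega)$ such that $\langle\mathcal B'(0,d),\check w\rangle=0$ for all $d\in\mathbf U$. Then

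$$\langle\mathcal B'\hat u,\hat u\rangle=\langle B_t'(x)u,u\rangle,\qquad\langle\mathcal B'\check w,\check w\rangle=\langle\mathcal B'\hat w,\check w\rangle=\langle B_t'(x)w,w\rangle,$$

so both lifts preserve the seminorm (3.1). Differentiate the identity $\mathcal B_t(x,\zeta(t,x))=(B_t(x),0)$, twice in $x$ or once in $t$, and pair the result with $\check w$. The terms containing $\zeta''$ and $\partial_t\zeta$ drop out, leaving

$$\langle B_t''[u,u],w\rangle=\langle\mathcal B_t''[\hat u,\hat u],\check w\rangle,\qquad\langle\partial_tB_t,w\rangle=\langle\partial_t\mathcal B_t,\check w\rangle.$$

Hence $B$ inherits (B.2) and (B.3) from $\mathcal B$. ∎

By (4.1), evaluating the resolvent of $B_t$ amounts to finding a proximal interior point, as in (1.2), for a linear objective over $Q$. Applied to the Fitzpatrick representation, Theorem 4.2 already gives every $T$ a $(2n+1)$-barrier.

### 4.2. A barrier with parameter $n$.

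The sharp construction is based on the parabolic system

$$\partial_tB=\tfrac12\,g^{ij}\partial_i\partial_jB,\qquad g:=\tfrac12\big(B'+(B')^*\big).\tag{4.3}$$

It is written in orthonormal coordinates, with $(g^{ij})=g^{-1}$ and summation over repeated indices. A family $B_t=t\nabla h$ solves (4.3) exactly when $\log\det\nabla^2h-2h$ is constant, which is the equation of the canonical barrier of [7, 9].

Call a smooth map $G:\mathbf E\to\mathbf E$ *admissible* if $G-I$ is periodic with respect to a full lattice and $\langle G'(x)u,u\rangle>0$ for all $x$ and all $u\neq0$. We first treat these maps, for which long-time existence is a case of the results in [13, 15]. We include that part of the argument because it follows at once from our estimates.

**Proposition 4.3.** *Every admissible map $G$ has a smooth $n$-barrier that solves (4.3) and has $g$ positive definite.*

*Proof.* For $B-I$, (4.3) is a strictly parabolic quasilinear system on a torus, with scalar principal part. It therefore has a smooth solution with $B_0=G$ and with each $B_t$ admissible, on a maximal interval $[0,\bar t)$ [22, Chap. 15, §7].

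Let $0<t<\bar t$, and let $e_1,\dots,e_n$ be orthonormal for $\|\cdot\|_{t,x}$. Lemma A.1 states that

$$\sum_{i,j}\langle B_t''(x)[e_i,e_j],w\rangle^2\le4t^2\|w\|_{t,x}^2.\tag{4.4}$$

This implies (B.2). By (4.3), (4.4), and the Cauchy–Schwarz inequality,

$$|\langle\partial_tB_t(x),w\rangle|=\frac1{2t}\Big|\sum_i\langle B_t''(x)[e_i,e_i],w\rangle\Big|\le\sqrt n\,\|w\|_{t,x},$$

which is (B.3) with $\eta=n$. Each $B_t$ is continuous and monotone on $\mathbf E$, and hence maximal. Thus $B$ is an $n$-SC family on $(0,\bar t)\times\mathbf E$.

Suppose that $\bar t<\infty$. By Lemma 3.4, $g$ and $g^{-1}$ stay bounded as $t\uparrow\bar t$. Then $B''$ and $\partial_tB$ stay bounded by (3.2) and (B.3), and so do $B'$ and $B-I$ by periodicity. By Lemma A.2, the solution extends smoothly to $t=\bar t$ with $g$ positive definite. It can then be continued beyond $\bar t$, a contradiction. Hence $\bar t=\infty$.

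Finally, fix $y\in\mathbf E$ and put $\psi(t,x)=\langle B_t(x)-G(y),x-y\rangle+nt$. Since $\partial_i\partial_j\psi=\langle\partial_i\partial_jB,x-y\rangle+2g_{ij}$, we have $\partial_t\psi=\frac12g^{ij}\partial_i\partial_j\psi$. Also $\psi(0,\cdot)\ge0$, and $\psi\to\infty$ as $\|x\|\to\infty$, uniformly for bounded $t$. The maximum principle gives $\psi\ge0$, which is (B.4). ∎

We can now prove the main result of the paper.

**Theorem 4.4.** *Every maximal monotone operator $T$ on an $n$-dimensional space with $D_T\neq\emptyset$ has an $n$-barrier. For every $n\ge1$, the statement becomes false if the parameter $n$ is replaced by a smaller number.*

*Proof.* The second claim is Proposition 3.6. We prove the first by induction on $n$, the case $n=0$ being trivial. Call $T$ *degenerate* if there is $(u,k)\neq(0,0)$ with $\langle u,k\rangle=0$ such that $\langle x,k\rangle+\langle u,v\rangle$ takes a constant value $\gamma$ on the points $(x,v)\in T$.

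*Step 1: degenerate operators.* Since $D_T\neq\emptyset$, we have $u\ne0$, and we may assume that $\|u\|=1$. The map $Kx=\langle u,x\rangle k-\langle k,x\rangle u$ is skew. Hence $T_1:=T-K-\gamma u$ is maximal monotone, and its range lies in $u^\perp$. By maximality, $T_1(x+\theta u)=T_1(x)$ for all $\theta$. Therefore

$$T(x)=Kx+\gamma u+P^*T_0(Px),$$

where $P$ is the orthogonal projection onto $u^\perp$ and $T_0$ is a maximal monotone operator on $u^\perp$ with $D_{T_0}\neq\emptyset$. The induction hypothesis and Proposition 3.2 give an $(n-1)$-barrier for $T$, which is also an $n$-barrier. From now on, $T$ is not degenerate.

*Step 2: approximation.* Write $T=\{(a+R(a),a-R(a))\}$ with $R$ nonexpansive. Let $\pi_j$ apply to each coordinate the $4j$-periodic triangle wave that is the identity on $[-j,j]$. Let $R_j$ be $1-1/j$ times a mollification of $R\circ\pi_j$ at scale $1/j$. Then $R_j$ is a smooth periodic contraction and $R_j\to R$ pointwise. Hence $G_j:=(I-R_j)\circ(I+R_j)^{-1}$ is admissible, and every point of $T$ is a limit of points of the graphs of $G_j$.

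Let $B^j$ be the barrier for $G_j$ given by Proposition 4.3. By (B.4), the following holds along any subsequence:

$$t_j\to t,\quad x_j\to x,\quad B^j_{t_j}(x_j)\to v\quad\Longrightarrow\quad v\in T^{nt}(x).\tag{4.5}$$

*Step 3: upper bounds.* Let $C\subset D_T$ be compact, and let $t$ range over a compact subset of $(0,\infty)$. Choose $\varrho>0$ and finitely many points $(y_i,w_i)\in T$ such that the convex hull of the $y_i$ contains the $3\varrho$-neighborhood of $C$. Approximate them by points $(y_i^j,w_i^j)\in G_j$. For large $j$, the convex hull of the $y_i^j$ contains the $2\varrho$-neighborhood of $C$. By (B.4),

$$\langle B_t^j(x),y_i^j-x\rangle\le nt+\langle w_i^j,y_i^j-x\rangle\qquad\forall i.$$

Hence $B^j$ is bounded on the $\varrho$-neighborhood of $C$, uniformly in $j$. Lemma 3.3(a) then bounds the seminorms of $B^j$ on $C$, and (3.2) bounds $(B^j)''$ there. Since $C$ is arbitrary, interpolation shows that $(B^j)'$ is also locally uniformly bounded.

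*Step 4: lower bounds.* We claim that the seminorms of $B^j$ are locally uniformly positive definite on $(0,\infty)\times D_T$. Otherwise, along a subsequence, there are $t_j\to t>0$, $x_j\to x\in D_T$, and unit vectors $u_j\to u$ whose seminorms for $B^j$ at $(t_j,x_j)$ tend to zero. By Step 3, we may assume that $B^j_{t_j}(x_j)\to v$ and $(B^j_{t_j})'(x_j)u_j\to k$. Then $\langle u,k\rangle=0$.

For each $\theta\in\mathbb R$, Lemma 3.3(b) and Step 3 give $B^j_{t_j}(x_j+\theta u_j)\to v+\theta k$. By (4.5), every $(y,w)\in T$ satisfies

$$\langle x-y,v-w\rangle+\theta\big(\langle x-y,k\rangle+\langle u,v-w\rangle\big)\ge-nt\qquad\forall\theta\in\mathbb R.$$

The coefficient of $\theta$ must vanish. Thus $T$ is degenerate, a contradiction.

*Step 5: the limit.* By Steps 3 and 4 and Lemma A.2, a subsequence of $B^j$ converges with all derivatives, locally uniformly on $(0,\infty)\times D_T$, to a smooth map $B$. Each $B_t$ is monotone, and (B.2), (B.3), and (B.4) hold with $\eta=n$. It remains to prove that $B_t$ is maximal.

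Let $x\in D_T$ and $\|u\|_{t,x}<1$. By Lemma 3.3(b) applied to $B^j$, the sequence $B^j_t(x+u)$ is bounded. By (4.5) and Proposition 2.1(a), $x+u\in\operatorname{cl}\operatorname{dom}T$. The set of these points $x+u$ is open, and hence

$$x\in D_T,\quad\|u\|_{t,x}<1\quad\Longrightarrow\quad x+u\in D_T.\tag{4.6}$$

Let $(y,w)$ be monotonically related to $B_t$, and suppose that $y\notin D_T$. Take $x\in D_T$, put $u=y-x$, and let $\bar\theta\in(0,1]$ be the first value with $x+\bar\theta u\notin D_T$. By (4.6), $\|u\|_{t,x+\theta u}\ge1/(\bar\theta-\theta)$ for $0\le\theta<\bar\theta$. Integrating the square of this bound shows that $\langle B_t(x+\theta u),u\rangle\to+\infty$ as $\theta\uparrow\bar\theta$. But the monotone relation bounds this quantity by $\langle w,u\rangle$. Hence $y\in D_T$, and continuity gives $w=B_t(y)$. ∎

Combining Theorem 4.4 with Proposition 3.2 shows that an operator of the form considered there has a barrier with parameter $\sum_j\dim\mathbf E_j$, whatever the dimension of $\mathbf E$ and whatever the maximal monotone operators $T_j$, provided that the set $D$ of that proposition is nonempty.

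## 5. A proximal path-following method.

This section has two subsections. The first states the method and its invariants, and the second bounds its iteration-complexity. We assume that $B$ is an $\eta$-barrier for $T$ with $\eta\ge1$, and that $T^{-1}(0)\neq\emptyset$. Given tolerances $\bar\rho,\bar\varepsilon>0$, we seek a triple $(x,v,\varepsilon)$ such that

$$v\in T^\varepsilon(x),\qquad\|v\|\le\bar\rho,\qquad\varepsilon\le\bar\varepsilon.\tag{5.1}$$

For $T=F+N_X$, this is the weaker of the two criteria in [16], namely (3.29) of that paper.

### 5.1. The method and preliminary results.

The method is as follows.

(0) Let $z\in D_T$ and $t_0,\nu_0>0$ be given with $\sqrt{\nu_0}\ge5\|B_{t_0}(z)\|/t_0$. Set $x_0=z$, $\tau=1/(100\sqrt\eta)$, and $k=1$.

(1) Set $(x,t,\nu)=(x_{k-1},t_{k-1},\nu_{k-1})$, solve

$$\big(B_t'(x)+t\nu I\big)d=-B_t(x)-t\nu(x-z),$$

and set $x_k=x+d$, $v_k=t\nu(z-x_k)$, and $\varepsilon_k=4\eta t$.

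(2.a) If $\sqrt\nu\,\|x_k-z\|\le3\sqrt\eta$, set $t_k=t/(1+\tau)$ and $\nu_k=\nu$.

(2.b) Otherwise, set $t_k=(1+\tau)t$ and $\nu_k=\nu/(1+\tau)$.

(3) Set $k\leftarrow k+1$ and return to step 1.

**end**

We add three comments. First, step 1 is a Newton step for the analogue of (1.2), namely

$$\Psi_{t,\nu}(x):=B_t(x)/t+\nu(x-z)=0.$$

Second, the test in step 2 is modeled on the one in [16], but the base point $z$ never moves and no extragradient step is taken. Third, the method starts from any point of $D_T$, with no Phase I and no estimate of the distance $d_0$ from $z$ to $T^{-1}(0)$.

Put $\|u\|_{t,\nu,x}^2:=\|u\|_{t,x}^2+\nu\|u\|^2$, and let $\delta(x;t,\nu)$ be the corresponding dual norm of $\Psi_{t,\nu}(x)$.

**Proposition 5.1.** *The method is well defined, and the following hold for every $k\ge1$:*

(a) *$x_k\in D_T$ and $\delta(x_k;t_k,\nu_k)\le1/5$;*

(b) *$v_k\in T^{\varepsilon_k}(x_k)$;*

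(c) *$\sqrt{\nu_{k-1}}\,\|x_k-z\|\le\sqrt{\nu_{k-1}}\,d_0+2\sqrt\eta$.*

*Proof.* Statement (a) holds for $k=0$ by the choice of $\nu_0$. Assume that it holds for $k-1$, and use the notation of step 1. Since

$$\|d\|_{t,\nu,x}^2=\langle\Psi_{t,\nu}'(x)d,d\rangle=-\langle\Psi_{t,\nu}(x),d\rangle,$$

we have $\|d\|_{t,x}\le1/5$. Moreover,

$$t\Psi_{t,\nu}(x_k)=B_t(x_k)-v_k=B_t(x_k)-B_t(x)-B_t'(x)d.$$

Lemma 3.3(b) therefore gives $x_k\in D_T$ and $|\langle\Psi_{t,\nu}(x_k),w\rangle|\le\|w\|_{t,x_k}/16$ for all $w$. Statement (b) follows from Lemma 3.5, because $(\sqrt\eta+1)^2\le4\eta$.

Testing (b) against $(x^*,0)$, where $x^*$ is the zero of $T$ nearest to $z$, gives $\nu\|x_k-z\|^2\le\nu d_0\|x_k-z\|+4\eta$. This implies (c).

To prove (a), write

$$\Psi_{t_k,\nu_k}(x_k)=\frac t{t_k}\Psi_{t,\nu}(x_k)+\frac{B_{t_k}(x_k)-B_t(x_k)}{t_k}+\Big(\nu_k-\frac{t\nu}{t_k}\Big)(x_k-z),$$

and estimate each term in the dual of the norm $\|\cdot\|_{t_k,\nu_k,x_k}$. By Lemma 3.4, the first is at most $\frac32(1+\tau)/16$. By (B.3) and Lemma 3.4, the second is at most $\frac32\tau\sqrt\eta$. The third vanishes in step 2.b, and in step 2.a it is at most $\tau\sqrt\nu\|x_k-z\|\le3\tau\sqrt\eta$. The sum of these bounds is less than $1/5$. ∎

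### 5.2. Iteration-complexity analysis.

**Theorem 5.2.** *Under the assumptions of this section, $(x_k,v_k,\varepsilon_k)$ satisfies (5.1) for some index*

$$k=\mathcal O\left(\sqrt\eta\left[1+\log^+\frac{\nu_0d_0^2}\eta+\log^+\frac{t_0\sqrt{\eta\nu_0}}{\bar\rho}+\log^+\frac{\eta t_0}{\bar\varepsilon}\right]\right).\tag{5.2}$$

*Proof.* Let $b_k$ be the number of times step 2.b occurs in the first $k$ iterations. If it occurs at iteration $k$, then $\nu_{k-1}d_0^2>\eta$ by Proposition 5.1(c), and $\nu_{k-1}=\nu_0(1+\tau)^{1-b_k}$. Hence, for all $k$,

$$b_k\le b:=1+\frac{\log^+(\nu_0d_0^2/\eta)}{\log(1+\tau)},\qquad t_k=t_0(1+\tau)^{2b_k-k}\le t_0(1+\tau)^{2b-k}.$$

Define

$$t_*:=\min\Big\{\frac{\bar\varepsilon}{4\eta},\frac{\bar\rho}{3\sqrt{\eta\nu_0}}\Big\},\qquad k_0:=\Big\lceil1+2b+\frac{\log^+(t_0/t_*)}{\log(1+\tau)}\Big\rceil.$$

Then $t_{k-1}\le t_*$ for every $k\ge k_0$. Step 2.a occurs at some iteration $k\in[k_0,k_0+b]$. At that iteration, $\varepsilon_k\le\bar\varepsilon$ and $\|v_k\|\le3t_{k-1}\sqrt{\eta\nu_0}\le\bar\rho$. The inclusion in (5.1) is Proposition 5.1(b), and $k_0+b$ satisfies (5.2). ∎

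The last result expresses this bound in terms of $T$ alone.

**Corollary 5.3.** *Let $T$ be maximal monotone with $T^{-1}(0)\neq\emptyset$. Suppose that $\varrho,M>0$ and that $T(y)$ contains a vector of norm at most $M$ whenever $\|y-z\|\le\varrho$. Run the method with the barrier of Theorem 4.4, $t_0=M\varrho/n$, and $\nu_0=(10n/\varrho)^2$. Then it finds a triple satisfying (5.1) in*

$$\mathcal O\left(\sqrt n\,\log\Big(2+\frac{nd_0}\varrho+\frac{nM}{\bar\rho}+\frac{M\varrho}{\bar\varepsilon}\Big)\right)$$

*iterations, each consisting of one evaluation of $B_t$ and $B_t'$ and one linear system.*

*Proof.* Testing (B.4) at $z$ against the point at distance $\varrho$ from $z$ in the direction of $B_{t_0}(z)$ gives $\|B_{t_0}(z)\|\le M+nt_0/\varrho=2M$. Hence the requirement of step 0 is met, and (5.2) applies with $\eta=n$. ∎

## Appendix A. Technical lemmas.

**Lemma A.1.** *Let $B$ be a smooth solution of (4.3) on $[0,t_1]\times\mathbf E$ such that all the maps $B_t$ are admissible for the same lattice. Then (4.4) holds for $0<t\le t_1$.*

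*Proof.* Let $[\cdot,\cdot]$ be the symmetric bilinear form of $q$, which has signature $(n,n)$. Consider a smooth family $Z(t,\cdot)$ of local parametrizations of $n$-dimensional submanifolds of $\mathbf E\times\mathbf E$ such that $g_{ij}=[Z_i,Z_j]$ is positive definite. Here subscripts on maps denote partial derivatives. A vector $\xi$ is *normal* if $[\xi,Z_i]=0$ for all $i$, and $q$ is negative definite on the normal vectors. A reparametrization, even one depending on $t$, changes $\partial_tZ$ by a tangent vector and transforms $Z_{ij}$ as a tensor up to tangent vectors. It therefore affects neither the condition

$$\partial_tZ-\tfrac12g^{ij}Z_{ij}\ \text{ is tangent}\tag{A.1}$$

nor the quantity

$$\Phi:=\max_{\xi\ne0\text{ normal}}\frac{g^{ik}g^{jl}[Z_{ij},\xi][Z_{kl},\xi]}{-q(\xi)}.$$

For $Z=(x,B_t(x))$, the matrix $g$ is the one in (4.3), and (A.1) holds. The normal vectors are $\xi=(w,-(B')^*w)$, and they satisfy $-q(\xi)=\langle gw,w\rangle$ and $[Z_{ij},\xi]=\frac12\langle B_{ij},w\rangle$. Hence (4.4) is equivalent to $t\Phi\le1$.

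By periodicity, $t\Phi$ attains its maximum over $[0,t_1]\times\mathbf E$ at some point $(t_*,x_*)$. We may assume that the maximum is positive, so that $t_*>0$. Choose coordinates $(a,b)\in\mathbb R^n\times\mathbb R^n$, centered at $Z(t_*,x_*)$, with three properties: $q=|a|^2-|b|^2$ on vectors, the tangent space at the center is $\{b=0\}$, and the maximum defining $\Phi$ there is attained at the unit vector along the first $b$-axis.

Near this point, the submanifolds are graphs $b=f(t,a)$, with $g_{ij}=\delta_{ij}-f_i\cdot f_j$ and $Df(t_*,0)=0$. In this parametrization the vector in (A.1) has zero $a$-component. Being tangent, it vanishes, so

$$\partial_tf=\tfrac12g^{ij}f_{ij}.\tag{A.2}$$

Let $\psi=f^1$ be the first component of $f$. The vector $\xi=(\nabla\psi,(1,0,\dots,0))$ is normal, and hence

$$\phi:=\frac{g^{ik}g^{jl}\psi_{ij}\psi_{kl}}{1-|\nabla\psi|^2}\le\Phi,$$

with equality at $(t_*,0)$. Since $g^{ij}=\delta_{ij}+f_i\cdot f_j+\mathcal O(|Df|^4)$, we have

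$$\phi=\sum_{i,j}\psi_{ij}^2+2\sum_{i,j,k}(f_i\cdot f_k)\psi_{ij}\psi_{kj}+|\nabla\psi|^2\sum_{i,j}\psi_{ij}^2+\mathcal O(|Df|^4).\tag{A.3}$$

We apply $\mathcal L:=\partial_t-\frac12\sum_p\partial_p^2$ at the point $(t_*,0)$. Let $H^\beta$ be the Hessian of $f^\beta$ at that point, put $H=H^1$, and let $|\cdot|$ denote the Frobenius norm. Differentiating (A.2) twice gives

$$\mathcal L\psi_{ij}=\tfrac12\sum_{p,r}(\partial_i\partial_jg^{pr})\psi_{pr}=\sum_\beta(H^\beta HH^\beta)_{ij}.$$

Also, if smooth functions $\alpha_1$ and $\alpha_2$ vanish at the point, then $\mathcal L(\alpha_1\alpha_2\chi)=-\chi\,\nabla\alpha_1\cdot\nabla\alpha_2$ there for every smooth $\chi$. The remainder in (A.3) contributes nothing, and its three main terms give

$$\begin{aligned}\mathcal L\phi&=\Big(2\sum_\beta\operatorname{tr}(HH^\beta HH^\beta)-\sum_{i,j,p}\psi_{ijp}^2\Big)-2\sum_\beta\operatorname{tr}\big(H^2(H^\beta)^2\big)-|H|^4\\&=-\sum_{i,j,p}\psi_{ijp}^2-\sum_\beta|HH^\beta-H^\beta H|^2-|H|^4\ \le\ -\phi^2.\end{aligned}$$

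The function $t\phi$ has a local maximum at $(t_*,0)$ relative to $t\le t_*$. Therefore $0\le\mathcal L(t\phi)\le\phi-t_*\phi^2$ at that point, which gives $t_*\Phi(t_*,x_*)\le1$. ∎

**Lemma A.2.** *Let $B$ be a smooth solution of (4.3) on $(t_1,t_2]\times\Omega$, where $\Omega$ is a ball. Suppose that $g$ is positive definite and that $B$, $B'$, $B''$, and $g^{-1}$ are bounded by $\Lambda$. Let $\sigma>0$ and let $\Omega'$ be a smaller concentric ball. Then each derivative of $B$ is bounded on $[t_1+\sigma,t_2]\times\Omega'$ by a constant that depends only on its order and on $n$, $\Lambda$, $\sigma$, $\Omega$, and $\Omega'$.*

*Proof.* By (4.3), $\partial_tB$ is bounded. Comparing $B'$ with difference quotients of step length proportional to $|t-s|^{1/2}$ shows that, on interior cylinders, $B'$ is $\frac12$-Hölder continuous in $t$ as well as Lipschitz continuous in $x$. Each component of $B$ thus solves a scalar, linear, uniformly parabolic equation whose coefficients $g^{ij}$ have bounded Hölder norms. The interior Schauder estimates [12, Chap. 8] bound $B$ in the parabolic space $C^{2+\alpha}$ for $0<\alpha<1$. The coefficients are then bounded in $C^{1+\alpha}$, and the lemma follows by differentiating the equation and repeating the argument. ∎
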